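# Optimally Parsimonious Online Learning with Kernels via Gradual Thinning in Function Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent with kernels acquires one dictionary element per sample. Parsimonious online learning with kernels (POLK) counters this growth by compressing each iterate within an error budget $\epsilon$, and its memory guarantee is a packing number that is exponential in the input dimension. We determine the least memory with which such a budget can be met. For step-size $\eta$ and regularizer $\lambda$, the minimax model order is asymptotic to $\Gamma(\epsilon^2/(\lambda\eta^3))/(\lambda\eta)$, where $\Gamma$ is an explicit function. A deterministic algorithm attains this value for every bounded kernel, in any dimension. A Gaussian-kernel instance with i.i.d. data shows that no rule storing a subset of the samples does better, even in the leading constant. In fixed dimension $p$, we lower the exponent of $\eta/\epsilon$ for Lipschitz feature maps from $p$ to $2p/(p+2)$, which is optimal. Orthogonal projections, including the one used by POLK, cannot attain these rates.

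## 1. Introduction

A reproducing kernel Hilbert space (RKHS) $\mathcal H$ lets us fit nonlinear models by convex optimization. Given i.i.d. examples $(x_t,y_t)$, the standard goal is

$$f^*=\operatorname*{argmin}_{f\in\mathcal H}R(f),\qquad R(f)=\mathbb E[\ell(f(x),y)]+\frac\lambda2\|f\|^2 .\tag{1}$$

Each stochastic gradient of (1) is centered at a new sample. The number of stored samples, called the model order, therefore grows with the stream.

Koppel, Warnell, Stump and Ribeiro (2016) proposed following each gradient step with a compression that moves the iterate by at most $\epsilon$. Their method, POLK, compresses by kernel orthogonal matching pursuit (KOMP). With $\epsilon=K\eta^{3/2}$, they prove convergence to an $O(\sqrt\eta)$ neighborhood of $f^*$. Their Theorem 3 states that the model order is bounded by a packing number at a scale proportional to $\epsilon/\eta$.

The convergence analysis rests on the per-step error bound, so KOMP can be replaced by another rule that obeys it. This paper finds how far the memory guarantee can be improved by doing so.

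### 1.1 Context

A per-step budget is demanding for two reasons.

1. A fresh sample has weight of order $\eta$, far above $\epsilon$. It cannot be removed at once unless the other samples nearly reproduce it.
2. Removing samples slowly means that many removals are in progress together. Their errors must remain small in sum at every step.

Earlier work avoids the second issue by waiting until a sample is cheap to remove. Engel et al. (2004) and Orabona et al. (2009) discard samples close to the span of the dictionary. This is the origin of the packing bound, which reappears in the nonstationary, compositional and mirror-descent extensions of POLK (Bedi et al., 2019a,b; Chakraborty et al., 2020). The survey of Koppel et al. (2019) records the rate $O((\eta/\epsilon)^p)$ and draws an analogy with rate-distortion theory, while leaving the exact relation between budget and model order unresolved. The truncation of Kivinen et al. (2004) waits for regularization to shrink a weight. It stores about $(\eta\lambda)^{-1}\ln(\eta/\epsilon)$ samples. These are the best bounds we know of under a per-step budget.

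Other methods have small memory but control only cumulative or expected error. They include shrinking before removal (Dekel et al., 2008), unbiased random removal (Zhao et al., 2012), and halving the dictionary (Liao et al., 2024). Streaming coresets for kernel sums (Karnin and Liberty, 2019) and decaying streams (Braverman et al., 2019) use the merge-and-reduce scheme of Bentley and Saxe (1980). They bound the error of the current summary, but not its change in one step, and a single reduction can far exceed $\epsilon$.

### 1.2 Contributions

We find the rate-distortion curve of this problem, including its leading constant. Section 3 develops an algorithm that thins the dictionary in stages and applies each change in small installments. Changes in progress at the same time are kept exactly orthogonal. Section 4 bounds its memory (Theorem 1) and gives a matching lower bound (Theorem 2).

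The budget $\eta^{3/2}$ of POLK turns out to be critical. There the optimal model order is an explicit multiple of $1/\eta$, and projections lose an unbounded factor. For larger budgets they lose a power of $\eta$. In fixed dimension, they lose a power of $\eta$ already at $\epsilon=K\eta^{3/2}$ for every Matérn kernel (Theorem 3).

## 2. Budgeted Optimization in Reproducing Kernel Hilbert Spaces

### 2.1 Compression Rules

Write $\phi(x)=\kappa(x,\cdot)$ and $\mathcal H_D=\operatorname{span}\{\phi(d):d\in D\}$. We assume that $\kappa(x,x)\le1$, that $\ell$ is convex, differentiable and 1-Lipschitz in its first argument, and that $\eta\lambda<1$. For a $C$-Lipschitz loss and $\kappa(x,x)\le X^2$, replace $\epsilon$ by $\epsilon/(CX)$ in all memory bounds. Set

$$\delta=\epsilon/\eta,\qquad \rho=1-\eta\lambda=e^{-1/T},\qquad F_t=f_t/\eta .$$

Thus $T\sim1/(\eta\lambda)$ is the time scale of forgetting. A compressed gradient step takes the form

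$$F_t=\rho F_{t-1}+g_t+E_t,\qquad g_t=a_t\phi(x_t),\qquad F_0=0,\tag{2}$$

where $a_t=-\ell'(f_{t-1}(x_t),y_t)\in[-1,1]$ and $E_t$ is the compression error.

A rule is **admissible** if it maintains dictionaries with $D_0=\emptyset$ and

$$D_t\subseteq D_{t-1}\cup\{x_t\},\qquad F_t\in\mathcal H_{D_t},\qquad\|E_t\|\le\delta .$$

Its model order is $M_t=|D_t|$. It is a **projection rule** if, in addition, $F_t$ is the orthogonal projection of $\rho F_{t-1}+g_t$ onto $\mathcal H_{D_t}$. POLK is a projection rule.

Let $M^*_\kappa(\delta,T)$ be the least bound on $\sup_tM_t$ that an admissible rule can guarantee for all streams $(x_t,a_t)$. Let $M^*(\delta,T)$ be its supremum over kernels. We consider $T\to\infty$ with

$$T^{-A}\le\delta\le T^{-1/A}\tag{3}$$

for an arbitrary fixed $A\ge1$, on which implied constants may depend. This covers $\epsilon=K\eta^\beta$ for every fixed $\beta>1$ and $K,\lambda>0$.

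### 2.2 The Trade-off Curve

For $\alpha>0$, put $L(\alpha)=\ln\coth(\alpha/2)$ and

$$\theta(\alpha)=\frac{L(\alpha)-e^{-\alpha}}{\sinh\alpha},\qquad \mu(\alpha)=\alpha+L(\alpha)\sinh\alpha .\tag{4}$$

The function $\theta$ is a decreasing bijection of $(0,\infty)$, so we may define $\Gamma$ by $\Gamma(\theta(\alpha))=\mu(\alpha)$. It satisfies

$$\Gamma(\theta)\sim\frac{\ln^2\theta}{\theta}\quad(\theta\to\infty),\qquad \Gamma(\theta)=\tfrac12\ln\frac2\theta+1+o(1)\quad(\theta\to0).\tag{5}$$

Throughout, $\sigma=\sinh\alpha$, $\omega(x)=e^{-x}\sinh x$, and $\xi=1/\ln T$.

## 3. Algorithm Development

Our algorithm keeps roughly a fraction $\min\{1,\sigma/\sinh x\}$ of the samples of age $Tx$, and raises the weights of the survivors to compensate. The integral of this fraction is $\mu(\alpha)$. We first describe how the survivors are chosen.

### 3.1 Balanced Rounding

**Lemma 1.** *Let $\psi_s$, $s\in S$, be finitely many vectors of norm at most one, let $z\in[0,v]^S$, and let $0<\xi\le1$. Given any $Q$ further vectors, one can find $z'\in[0,v]^S$ such that:*

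1. *$\sum_sz'_s=\sum_sz_s$, and $z'_s=0$ whenever $z_s=0$;*
2. *at most $2(Q+1)/\xi$ coordinates of $z'$ lie outside $\{0,v\}$;*
3. *$\Delta=\sum_s(z'_s-z_s)\psi_s$ is orthogonal to the $Q$ given vectors, and*

$$\|\Delta\|^2\le(1+\xi)\sum_sz_s(v-z_s).$$

**Proof.** See Appendix A. ∎

The lemma uses the iterated rounding of Beck and Fiala (1981). Spare dimensions are used to control the variance, as in Bansal (2019).

### 3.2 Model Order Control via Gradual Thinning

Choose $\alpha$ so that $\theta(\alpha)=(1-3\xi)^2\delta^2T$. Let $v_k=(1+\xi)^k$, and let $J$ be the least integer with $v_J\ge T$. For $0\le k\le J$, define

$$b_k=\operatorname{arsinh}(\sigma v_k),\qquad n_k=\lceil Tb_k\rceil,\qquad G_k=\sum_{i=1}^{n_k}\rho^{-2i}.$$

Let $h_k$ be the largest power of two not exceeding $\xi T\omega(b_k)$, and let $n_\infty=n_J+\lceil T\ln(T/(\xi\delta))\rceil$.

The *blocks of level $k$* are the consecutive intervals of $h_k$ time indices. A block $B$ closes at its last index $t_B$. Each stored sample $s$ carries multipliers $z_s^0,z_s^1,\dots$, computed as its blocks close.

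**Algorithm 1 (Gradual thinning).** At time $t$:

1. Store sample $t$ and set $z_t^0=1$.
2. For $k=1,\dots,J$ in order, if a level-$k$ block $B$ closes at $t$, apply Lemma 1 to $(z^{k-1}_s)_{s\in B}$ with cap $v_k$ and vectors $\rho^{t-s}g_s$. This gives $(z^k_s)_{s\in B}$ and the *correction*
$$\Delta_{k,B}=\sum_{s\in B}(z_s^k-z_s^{k-1})\rho^{t_B-s}g_s .$$
Require it to be orthogonal to every previously created $\Delta_{k',B'}$ with $t<t_{B'}+n_{k'}$.
3. Perform (2) with
$$E_t=\sum_{k,B:\ t_B<t\le t_B+n_k}\frac{\rho^{-(t-t_B)}}{G_k}\Delta_{k,B}\;-\sum_{s\in B_\infty}z_s^J\rho^{t-s}g_s .\tag{6}$$
Here $B_\infty$ is the level-$J$ block that closed at $t-n_\infty$, and is empty if there is none.
4. Say that $s$ has *rank* $k$ if $z_s^{k-1}>0=z_s^k$. Discard such a sample at time $t_B+n_k$, where $B$ is its level-$k$ block. Discard the remaining samples of $B_\infty$.

The levels follow merge-and-reduce. Spreading a correction over $n_k$ steps parallels the de-amortization of Overmars and van Leeuwen (1981), with error in place of running time.

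## 4. Convergence and Memory Analysis

### 4.1 Iterate Convergence

A standard perturbation argument shows that changing the compression rule preserves the order of accuracy.

**Proposition 1.** *For i.i.d. data and $\epsilon\le\eta$, every online admissible rule satisfies*

$$\limsup_{t\to\infty}\mathbb E\|f_t-f^*\|^2\le\frac{18\eta}{\lambda}+\frac{2\epsilon^2}{\eta^2\lambda^2}.$$

**Proof.** See Appendix A. ∎

### 4.2 Model Order Control

**Theorem 1.** *Assume (3), with $T$ sufficiently large. Let $g_1,g_2,\dots$ be any vectors of norm at most one in a Hilbert space, possibly chosen adaptively. At every time, Algorithm 1 has $\|E_t\|\le\delta$, keeps $F_t$ in the span of the stored vectors, and stores at most*

$$\bigl(1+O(1/\ln T)\bigr)\,T\,\Gamma(\delta^2T)$$

*of them.*

**Proof.** See Appendix B. ∎

This bound requires no compactness or continuity. The next result shows that it is exact.

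**Theorem 2.** *Assume (3), with $T$ sufficiently large, and let $n=\lceil T^2\rceil$. There is a set of $n$ points in $\mathbb R^{2n}$ with the following property. For the Gaussian kernel, the Huber loss, a suitable constant target, and inputs drawn i.i.d. uniformly from this set, every admissible rule satisfies*

$$\limsup_{t\to\infty}M_t\ge\bigl(1-O(1/\ln T)\bigr)\,T\,\Gamma(\delta^2T)\qquad\text{a.s.}$$

*This holds even for randomized rules that know the whole stream in advance. On the same instance, every projection rule reaches model order $(1-o(1))\,T\ln(1/\delta)$ with probability $1-o(1)$.*

**Proof.** See Appendix C. ∎

Together, the two theorems give

$$\boxed{\,M^*(\delta,T)=\bigl(1+O(1/\ln T)\bigr)\,T\,\Gamma(\delta^2T).\,}$$

Table 1 follows by substituting $\delta=K\eta^{\beta-1}$ and using (5).

**Table 1.** Results for $\epsilon=K\eta^\beta$ as $\eta\to0$. Model orders are given up to a factor $1+o(1)$.

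| | $1<\beta<3/2$ | $\beta=3/2$ | $\beta>3/2$ |
|---|---|---|---|
| Mean-square error | $O(\eta^{2\beta-2})$ | $O(\eta)$ | $O(\eta)$ |
| Optimal model order | $\dfrac{(3-2\beta)^2\ln^2(1/\eta)}{K^2\eta^{2\beta-2}}$ | $\dfrac{\Gamma(K^2/\lambda)}{\lambda\eta}$ | $\dfrac{(\beta-\frac32)\ln(1/\eta)}{\lambda\eta}$ |
| Lower bound for projection rules | $\dfrac{(\beta-1)\ln(1/\eta)}{\lambda\eta}$ | $\dfrac{\ln(1/\eta)}{2\lambda\eta}$ | $\dfrac{(\beta-1)\ln(1/\eta)}{\lambda\eta}$ |

For small $\lambda$, the optimal coefficient of $1/\eta$ in the middle column is asymptotic to $K^{-2}\ln^2(K^2/\lambda)$. It thus depends only logarithmically on the regularizer.

**Remark 1 (Early times).** The sharp bound in Theorem 2 uses a pattern of samples that may take very long to occur. A bound of the same polynomial order holds early in the run. For $j=\lfloor\min\{T,\delta^{-2}/60\}\rfloor$, every admissible rule has $M_j\ge j/4$ with probability at least $1-1/j$ (Appendix C).

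### 4.3 Fixed Input Dimension

In low dimension, thinning can be applied to the residuals left by the test of Engel et al. (2004). By a Matérn kernel of order $\nu>0$ we mean a translation-invariant kernel on $\mathbb R^p$ whose spectral density is comparable to $(1+|w|^2)^{-\nu-p/2}$.

**Theorem 3.** *Let the input space be $[0,1]^p$, and let $\epsilon=K\eta^\beta$ with $1<\beta\le3/2$ and $\eta\to0$. Constants may depend on everything except $\eta$.*

*(a) If $\phi$ is Lipschitz, then $M^*_\kappa=O\bigl((\delta^{-1}\ln T)^{2p/(p+2)}\bigr)$.*

*(b) For a Matérn kernel of order $\nu$,*

$$c\left(\frac{\ln T}{\delta^2}\right)^{\frac p{2\nu+p}}\le M^*_\kappa\le C\left(\frac{\ln^2T}{\delta^2}\right)^{\frac p{2\nu+p}},$$

*whereas every projection rule has worst-case model order at least $c\min\{T,\delta^{-p/\nu}\}$.*

**Proof.** See Appendix D. ∎

Matérn feature maps are Lipschitz for $\nu>1$. Letting $\nu\downarrow1$ therefore shows that the exponent in (a) cannot be lowered. The exponent in (b) is the one familiar from offline sparse approximation (Siegel and Xu, 2024).

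For example, take the Laplace kernel on $[0,1]$, for which $\nu=1/2$, and the budget $K\eta^{3/2}$. POLK needs order $1/\eta$ samples in the worst case, while $O(\eta^{-1/2}\ln(1/\eta))$ suffice under the same budget.

## 5. Discussion

A per-step compression budget does not force memory that is exponential in the dimension. A projection changes the iterate only when it removes a sample, so it pays for each removal at once. Spending the budget at every step, on many orthogonal changes, attains the least possible worst-case model order.

The results have three limits. The lower bounds concern rules that store samples and meet the budget at every step, so they do not cover synthetic centers, random features, or average-error guarantees. Theorem 3(b) leaves a factor $(\ln T)^{p/(2\nu+p)}$ open. Finally, Algorithm 1 keeps $O(\ln^2T)$ multipliers per stored sample and is tuned for asymptotic optimality. We have not tested it numerically.

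## Appendix A. Auxiliary Results

**Lemma 2.** *With $\theta=\theta(\alpha)$ and $\mu=\mu(\alpha)$,*

$$\sigma\theta=\int_\alpha^\infty e^{-x}\coth x\,dx,\qquad \mu=\alpha+\omega(\alpha)+\sigma^2\theta,\qquad \omega(\alpha)\le\sigma^2\theta\le1 .\tag{7}$$

*The function $\Gamma$ is well defined and satisfies (5), and $\theta\,\Gamma(\theta)$ is increasing. If $\theta=\delta^2T$ and $T^{-2A}\le\delta\le T^{-1/A}$, then*

$$\alpha\le\mu=O(\ln T),\qquad T\mu\ge T\sigma^2\theta\ge T\omega(\alpha)\ge T^{1/A}/3 .\tag{8}$$

**Proof.** The identities in (7) follow from $L(\alpha)=\int_\alpha^\infty dx/\sinh x$ and $e^{-x}\coth x=1/\sinh x-e^{-x}$. The inequalities follow from $1\le\coth x\le\coth\alpha$ on the range of integration.

Differentiation gives $\mu'=L\cosh\alpha$ and $\theta'=-L\cosh\alpha/\sigma^2$. Together with (7), this shows that $\theta$ is a decreasing bijection. It also gives $(\theta\Gamma)'=\mu-\sigma^2\theta>0$.

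As $\alpha\to0$, we have $L\sim\ln(1/\alpha)$, $\theta\sim L/\alpha$ and $\mu\sim\alpha L$. As $\alpha\to\infty$, we have $\theta\sim2e^{-2\alpha}$ and $\mu=\alpha+1+o(1)$. This proves (5).

Finally, (7) gives $\sigma\le\theta^{-1/2}$ and $\mu\le\alpha+3/2$, so $\mu=O(\ln T)$. It also gives $\theta\ge\omega(\alpha)/\sigma^2=1/\omega(\alpha)-2$, so $T\omega(\alpha)\ge1/(\delta^2+2/T)$. ∎

**Proof of Lemma 1.** Start from $z'=z$ and consider the potential

$$\Phi(z')=\Bigl\|\sum_s(z'_s-z_s)\psi_s\Bigr\|^2+(1+\xi)\sum_sz'_s(v-z'_s).$$

Suppose that $N>2(Q+1)/\xi$ coordinates lie in $(0,v)$. The directions supported on these coordinates that preserve the sum and the $Q$ orthogonality conditions form a subspace of dimension at least $N-Q-1\ge N/(1+\xi)$.

On this subspace, the quadratic form $u\mapsto\|\sum_su_s\psi_s\|^2$ has trace at most $N$. Hence some $u\ne0$ in it satisfies $\|\sum_su_s\psi_s\|^2\le(1+\xi)\|u\|_2^2$, and $\Phi$ is concave along $u$. Move along $u$ or $-u$ to the boundary of the box, choosing an endpoint where $\Phi$ does not increase. At least one more coordinate is now in $\{0,v\}$, and it is never moved again.

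When the process stops, properties 1 and 2 and the orthogonality conditions hold, and $\|\Delta\|^2\le\Phi(z')\le\Phi(z)$. ∎

**Proof of Proposition 1.** By (2), $\|F_t\|\le2/(1-\rho)$, so $\|f_t\|\le2/\lambda$. The regularized stochastic gradient therefore has norm at most 3. By $\lambda$-strong convexity, the uncompressed step $\tilde f_t$ satisfies

$$\mathbb E\|\tilde f_t-f^*\|^2\le(1-2\eta\lambda)\,\mathbb E\|f_{t-1}-f^*\|^2+9\eta^2 .$$

Since $\|f_t-\tilde f_t\|\le\epsilon$, Young's inequality with parameter $\eta\lambda$ gives

$$\mathbb E\|f_t-f^*\|^2\le(1-\eta\lambda)\,\mathbb E\|f_{t-1}-f^*\|^2+18\eta^2+\frac{2\epsilon^2}{\eta\lambda}.$$

Iterating proves the claim. ∎

**Lemma 3.** *Suppose that $a_t=1$ for all $t$, and that all inputs lie in a finite set whose Gram matrix is at least $r^2I$.*

*(i) If $r\rho^{t-1}>\delta$, a projection rule retains every point seen up to time $t$.*

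*(ii) Consider $j\le T$ consecutive steps and a set $S$ of previously unseen points, each presented at least $k$ times during these steps. At the end, at most $(ej\delta/(kr))^2$ points of $S$ are missing from the dictionary of any admissible rule.*

**Proof.** For (i), use induction on $t$. If nothing has been removed, every point seen has coefficient at least $\rho^{t-1}$ in $\rho F_{t-1}+g_t$. Omitting one costs at least $r\rho^{t-1}>\delta$. So all are kept, and the projection changes nothing.

For (ii), the discounted sum of the $j$ errors has a coefficient vector of Euclidean norm at most $j\delta/r$. At a missing point of $S$, this vector must cancel a coefficient of at least $k\rho^j\ge k/e$. ∎

## Appendix B. Proof of Theorem 1

Here $\theta=(1-3\xi)^2\delta^2T$, so (8) applies.

**Step 1: Parameters.** By (8), $\xi T\omega(b_k)\ge1$, so $h_k$ is a positive integer. Since $1\le\omega(b_k)/\omega(b_{k-1})\le1+\xi$, each level-$k$ block consists of one or two blocks of level $k-1$.

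We have $J=O(\ln^2T)$ and $b_J=O(\ln T)$. The inequalities $b/(1+2b)\le\omega(b)\le b$ give $n_k/h_k=O(\ln^2T)$. Also $\sinh b_J\ge\sigma T\ge1$, which gives $n_\infty/h_J=O(\ln^2T)$.

Each call to Lemma 1 thus has at most $\sum_k(n_k/h_k+1)=O(\ln^4T)$ orthogonality conditions. By induction, every level-$k$ block $B$ satisfies

$$\sum_{s\in B}z_s^k=h_k,\qquad 0\le z_s^k\le v_k,\qquad\#\{s\in B:0<z^k_s<v_k\}\le m,\tag{9}$$

where $m=O(\ln^5T)$.

**Step 2: Discarded samples have zero weight.** Before the final deletion in (6), the coefficient of $g_s$ in $F_t$ is

$$\rho^{t-s}\Bigl(1+\sum_k\pi_k\,(z^k_s-z_s^{k-1})\Bigr),\qquad \pi_k=\frac1{G_k}\sum_{1\le i\le\min\{t-t_B,\,n_k\}}\rho^{-2i},$$

where $B$ is the level-$k$ block of $s$. We have $\pi_k=1$ from time $t_B+n_k$ on, and these times are nondecreasing in $k$.

For a sample of rank $k$, the coefficient therefore telescopes to $\rho^{t-s}z_s^k=0$ when the sample is discarded. Its multipliers at higher levels are zero. For a sample that survives level $J$, the last term of (6) cancels the remaining coefficient exactly. Every correction is supported on samples that stay stored until its last installment.

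**Step 3: The budget.** By (9) at level $k-1$,

$$\sum_{s\in B}z_s^{k-1}(v_k-z_s^{k-1})\le(v_k-v_{k-1})h_k+\frac{mv_k^2}2 .$$

By Lemma 1, $\|\Delta_{k,B}\|^2$ is at most $1+\xi$ times the right side.

Two corrections appearing in the same $E_t$ are orthogonal, because the later one was created before the last installment of the earlier one. At level $k$, the ages $i=t-t_B$ in (6) lie in $[1,n_k]$ and are spaced $h_k$ apart. Summing over these ages,

$$\sum_i\rho^{-2i}\le\frac1{h_k}\sum_{j=1}^{n_k+h_k}\rho^{-2j}=\frac{G_k}{h_k}\left(1+\frac{e^{2h_k/T}-1}{1-e^{-2n_k/T}}\right)\le(1+2\xi)\frac{G_k}{h_k}.$$

The last step uses $h_k\le\xi T\omega(b_k)$ and $1-e^{-2n_k/T}\ge2\omega(b_k)$. Hence the first sum in (6) has squared norm at most

$$(1+\xi)^3\sum_{k=1}^J\left(\frac{v_k-v_{k-1}}{G_k}+\frac{mv_k^2}{2h_kG_k}\right).\tag{10}$$

Now $G_k\ge T\int_0^{b_k}e^{2x}dx=Te^{b_k}\sinh b_k$ and $v_k=\sinh(b_k)/\sigma$. By (7),

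$$\sum_k\frac{v_k-v_{k-1}}{G_k}\le\frac1{T\sigma}\int_\alpha^\infty\frac{\cosh x}{e^x\sinh x}\,dx=\frac\theta T .$$

Moreover $h_kG_k\ge\xi T^2\sigma^2v_k^2/2$. The remaining terms in the sum thus total at most $Jm/(\xi T^2\sigma^2)$, which is at most $\xi\theta/T$ by (8). So (10) is at most $(1+\xi)^4\theta/T$.

The second sum in (6) has norm at most $h_J\rho^{n_\infty}\le\xi\delta$. Therefore

$$\|E_t\|\le\bigl((1+\xi)^2(1-3\xi)+\xi\bigr)\delta\le\delta .$$

**Step 4: The model order.** By (9), a level-$k$ block has at most $h_k/v_{k-1}+2m$ nonzero multipliers before rounding and at least $h_k/v_k$ afterwards. It therefore contains at most $h_k(1/v_{k-1}-1/v_k)+2m$ samples of rank $k$.

The samples whose eventual rank is $k$ and which are stored at time $t$ lie in blocks with $t-n_k<t_B<t+h_k$. There are at most $n_k/h_k+2$ such blocks. Similarly, at most $(n_\infty/h_J+2)(1+m)$ stored samples survive level $J$.

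We have $n_k+2h_k\le(1+3\xi)Tb_k$. Concavity of $\operatorname{arsinh}$ gives $b_k\le(1+\xi)b_{k-1}$. Thus

$$M_t\le(1+3\xi)(1+\xi)\,T\sum_{k=1}^Jb_{k-1}\Bigl(\frac1{v_{k-1}}-\frac1{v_k}\Bigr)+O(\ln^9T).$$

The sum is at most

$$\int_\alpha^\infty x\,d\Bigl(-\frac\sigma{\sinh x}\Bigr)=\alpha+\sigma L(\alpha)=\Gamma(\theta).$$

By Lemma 2, $\Gamma(\theta)\le(1-3\xi)^{-2}\,\Gamma(\delta^2T)$, and (8) absorbs the additive term. ∎

## Appendix C. Proofs Leading to Theorem 2

Now choose $\alpha$ with $\theta(\alpha)=\delta^2T$, and define

$$\zeta(x)=e^x\int_{\max\{x,\alpha\}}^\infty e^{-b}\coth b\,db,\qquad x\ge0 .$$

The next lemma bounds the combined cost of storing one sample for time $T\tau$ and driving its weight to zero.

**Lemma 4.** *If $\tau>0$ and $U\in L^2(0,\tau)$ satisfies $\int_0^\tau e^xU(x)\,dx=-1$, then*

$$\tau+\sigma^2\int_0^\tau U^2-2\sigma\int_0^\tau\zeta U\ \ge\ \mu+\sigma^2\theta .$$

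**Proof.** Put $G(\tau)=\int_0^\tau e^{2x}dx=e^\tau\sinh\tau$ and $Y(\tau)=\sigma+\int_0^\tau e^x\zeta(x)\,dx$. Then $\int_0^\tau e^x(\sigma U-\zeta)=-Y(\tau)$. Completing the square and applying Cauchy–Schwarz, the left side is at least

$$\Lambda(\tau)=\tau+\frac{Y(\tau)^2}{G(\tau)}-\int_0^\tau\zeta^2 .$$

Let $P(\tau)=Y(\tau)-G(\tau)e^{-\tau}\zeta(\tau)$. Differentiation gives

$$\Lambda'=1-\Bigl(\frac{e^\tau Y}{G}-\zeta\Bigr)^2=1-\frac{P^2}{\sinh^2\tau},\qquad P'=-G\cdot(e^{-\tau}\zeta)'=\cosh\tau\cdot\mathbf 1_{\tau>\alpha}.$$

Since $P(0)=\sigma$, we obtain $P(\tau)=\sinh\max\{\tau,\alpha\}$. So $\Lambda$ decreases on $(0,\alpha]$ and is constant afterwards. On $[0,\alpha]$ we have $\zeta(x)=\sigma\theta e^x$, and hence

$$\Lambda(\alpha)=\alpha+\frac{\sigma^2}{G(\alpha)}+2\sigma^2\theta=\mu+\sigma^2\theta$$

by (7). ∎

### C.1 The Instance

We build a kernel matrix for which the budget controls both the size of the error coefficients and their correlation with $\zeta$.

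For $x\ge\alpha$, the function $\zeta$ equals

$$\zeta_\circ(x)=\int_0^\infty e^{-y}\coth(x+y)\,dy,$$

which is positive, decreasing and convex. On $[0,\alpha]$, $\zeta$ is convex, and its derivative jumps by $-\coth\alpha$ at $\alpha$. Consequently,

$$\zeta_2(x)=(\alpha-x)_+\coth\alpha\qquad\text{and}\qquad\zeta_1=\zeta+\zeta_2$$

are both nonnegative, nonincreasing and convex on $[0,\infty)$. These properties pass to the sequences

$$\bar\zeta_i(a)=T\int_0^{1/T}e^{-y}\zeta_i(a/T+y)\,dy,\qquad a=0,1,2,\dots$$

Write $\bar\zeta=\bar\zeta_1-\bar\zeta_2$.

The $n\times n$ matrices $\mathbf Z_i=(\bar\zeta_i(|s-t|))_{s,t}$ are positive semidefinite by Pólya's criterion. Indeed, each sequence is a nonnegative constant plus a nonnegative combination of the triangles $(j-|a|)_+$, which are autocorrelations. Let $W=\bar\zeta_1(0)+\bar\zeta_2(0)$ and $\mathbf C=(\mathbf Z_1+\mathbf Z_2)/W$. By (7),

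$$\sigma W\le\sigma^2\theta+2\alpha\cosh\alpha\le2\mu\cosh\alpha,\qquad\delta^2\cosh^2\alpha\le\delta^2+1/T.\tag{11}$$

Choose unit vectors $\psi_1,\dots,\psi_n\in\mathbb R^n$ with Gram matrix $\mathbf C$. With $\mathbf e_s$ the standard basis of $\mathbb R^n$, set

$$d_s=\bigl(\sqrt{\ln(1/\xi)}\;\mathbf e_s,\ \psi_s\bigr)\in\mathbb R^{2n}.$$

For $\kappa(x,x')=\exp(-\|x-x'\|^2/2)$, the Gram matrix of these points is

$$\mathbf K=(1-\xi)I+\frac\xi e\,\bigl(e^{\mathbf C_{st}}\bigr)_{s,t}\ \succeq\ (1-\xi)I+\frac\xi e\,\mathbf C,\tag{12}$$

by the Schur product theorem.

Use the Huber loss with threshold one and the constant target $y=2/\lambda+1$. Every admissible rule has $\|f_t\|\le2/\lambda$, so $\ell'=-1$ and $a_t=1$ at all times.

### C.2 Proof of Theorem 2

Almost surely, the stream contains the consecutive pattern $d_1,\dots,d_n$ infinitely often. Fix one occurrence and relabel its times $1,\dots,n$. The state at time $0$ is arbitrary. Let $M=\max_{0\le t\le n}|D_t|$. It suffices to bound $M$ from below, and we may assume $M\le T\mu$.

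Write $E_t=\sum_su_s(t)\phi(d_s)$. The coefficients are unique by (12). They vanish outside

$$I_t=\{s:d_s\in D_{t-1}\}\cup\{t\},$$

which has at most $M+1$ elements. By (12),

$$\sum_su_s(t)^2\le\frac{\delta^2}{1-\xi},\qquad\Bigl|\sum_s\bar\zeta(|t-s|)\,u_s(t)\Bigr|\le W\delta\sqrt{e/\xi}.\tag{13}$$

For the second inequality, Cauchy–Schwarz gives $|(\mathbf Z_iu)_t|\le(\bar\zeta_i(0)\,u^\top\mathbf Z_iu)^{1/2}$. A second application gives $|((\mathbf Z_1-\mathbf Z_2)u)_t|\le W(u^\top\mathbf Cu)^{1/2}$.

We estimate the following quantity in two ways:

$$\Sigma=\frac1T\sum_{t=1}^n\sum_{s\in I_t}\Bigl[1+\bigl(\sigma Tu_s(t)\bigr)^2-2\sigma T\,\bar\zeta(|t-s|)\,u_s(t)\Bigr].$$

**Grouping by time.** By (13),

$$\frac\Sigma n\le\frac{M+1}T+\frac{\sigma^2\theta}{1-\xi}+2\sigma W\delta\sqrt{e/\xi}.\tag{14}$$

**Grouping by sample.** First let $d_s\notin D_0\cup D_n$. Then $s\in I_t$ exactly for $t=s,\dots,s+l-1$, for some $l\ge1$. Its coefficient is zero before time $s$ and again at time $s+l-1$. So (2) gives

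$$\sum_{a=0}^{l-1}e^{a/T}u_s(s+a)=-1 .$$

Put $\tau=l/T$, and define $U(x)=Te^{a/T-x}u_s(s+a)$ for $a/T\le x<(a+1)/T$. Then

$$\int_0^\tau e^xU=-1,\qquad\int_0^\tau U^2\le T\sum_au_s(s+a)^2,\qquad\int_0^\tau\zeta U=\sum_a\bar\zeta(a)\,u_s(s+a).$$

By Lemma 4, this sample contributes at least $\mu+\sigma^2\theta$ to $\Sigma$.

At most $2M$ other samples remain. For these, each bracket is at least $1-\bar\zeta(|t-s|)^2$. Since $0\le\zeta\le\zeta_\circ$ and $\zeta_\circ\ge1$, Jensen's inequality shows that each such sample contributes at least $-2c_0$, where

$$c_0=\int_0^\infty(\zeta_\circ^2-1)\,dx .$$

This is a finite absolute constant, because $\zeta_\circ(x)=O(\ln(1/x))$ near zero and $\zeta_\circ(x)\le\coth x$. Using $\sigma^2\theta\le\mu$, we obtain

$$\frac\Sigma n\ge\mu+\sigma^2\theta-\frac{4M(\mu+c_0)}n.\tag{15}$$

**Conclusion.** Combining (11), (14), (15) and $M\le T\mu$ gives

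$$\frac{M+1}{T\mu}\ge1-\frac\xi{1-\xi}-4\sqrt{\frac{e(\delta^2+1/T)}\xi}-\frac{4T(\mu+c_0)}n .$$

By (3) and (8), $M\ge(1-O(\xi))T\mu$. The argument applies to each realized trajectory, so randomization and foresight do not help.

For projection rules, apply Lemma 3(i) with $r^2=1/2$. No point is lost during the first $\lfloor T\ln(r/\delta)\rfloor$ steps. The expected number of repeated draws in these steps is $O(\ln^2T)$, so Markov's inequality finishes the proof. ∎

**Proof of Remark 1.** The first $j$ draws have at most $j^2/(2n)\le1/2$ repeats in expectation. With probability at least $1-1/j$, they contain at least $j/2$ distinct points. By Lemma 3(ii), at most $2e^2j^2\delta^2\le j/4$ of these are missing. ∎

## Appendix D. Proof of Theorem 3

**A general upper bound.** Let $N(r)$ be the greatest length of a sequence in which each feature vector is at distance more than $r$ from the span of its predecessors. Keep a permanent set of anchors, adding $x_t$ whenever $\phi(x_t)$ is farther than $r$ from their span. There are at most $N(r)$ anchors.

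Let $\mathcal P_t$ project onto the span of the anchors after step $t$. The vectors $g'_t=(g_t-\mathcal P_tg_t)/r$ have norm at most one. Run Algorithm 1 on them with budget $\delta/r$, obtaining $F'_t$, and set

$$F_t=\sum_{s\le t}\rho^{t-s}\mathcal P_sg_s+rF'_t .$$

This rule is admissible, and its dictionary consists of the anchors and the samples stored by Algorithm 1.

Suppose that $N(r)=O(r^{-p/\nu})$, and choose $r=(\delta/\ln T)^{2\nu/(2\nu+p)}$. Then $\delta/r$ satisfies (3) for some $A$, and $(\delta/r)^2T\to\infty$. Theorem 1 and (5) give

$$M_t=O\bigl(r^{-p/\nu}+(r/\delta)^2\ln^2T\bigr)=O\bigl((\delta^{-1}\ln T)^{2p/(2\nu+p)}\bigr).$$

If $\phi$ is Lipschitz, a volume bound gives $N(r)=O(r^{-p})$. This proves (a).

**The Matérn upper bound.** We verify $N(r)=O(r^{-p/\nu})$ by a determinant argument in the style of DeVore et al. (2013). Fix an integer $k>\nu$. On a cube of side $h$, tensor-product interpolation of degree $k-1$ approximates $e^{iw\cdot x}$ with error $O(\min\{1,|hw|^k\})$. The square of this error, integrated against the spectral density, is $O(h^{2\nu})$. So for each $j\ge1$, some subspace of dimension at most $j$ lies within $O(j^{-\nu/p})$ of every $\phi(x)$.

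The decreasing eigenvalues $\lambda_i$ of any $N$-point Gram matrix therefore satisfy $\sum_{i>j}\lambda_i=O(Nj^{-2\nu/p})$, which gives $\lambda_i=O(Ni^{-1-2\nu/p})$. For a sequence counted by $N(r)$, the determinant exceeds $r^{2N}$. Hence

$$r^{2N}<(CN)^N(N!)^{-1-2\nu/p}\le(C'N^{-2\nu/p})^N,$$

as required.

**The Matérn lower bounds.** Take $N$ points from a regular grid of spacing $h\asymp N^{-1/p}$. Restrict the spectral integral to $[-\pi/h,\pi/h]^p$, where the corresponding exponentials are orthogonal. This shows that the Gram matrix is at least $r^2I$ with $r^2=c_1N^{-2\nu/p}$. We use $a_t=1$ throughout.

For a projection rule, let $N$ be a small constant multiple of $\min\{T,\delta^{-p/\nu}\}$, so that $N\le T$ and $r>e\delta$. Present each point once. Lemma 3(i) gives $M_N=N$.

For a general rule, take

$$N=\bigl\lfloor c_2(\delta^{-2}\ln T)^{p/(2\nu+p)}\bigr\rfloor,\qquad k=\lfloor\log_2(T/N)\rfloor,\qquad q=\lfloor N/k\rfloor .$$

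Since $\delta^{-2}=O(T)$, we have $k\asymp\ln T$. For sufficiently small $c_2$, we also have $q\le r^2/(8e^2\delta^2)$.

Form disjoint groups $S_0,\dots,S_{k-1}$ of $q$ points each. Present the groups in decreasing order of index, repeating each point of $S_i$ exactly $2^i$ times. Such geometrically shrinking phases are borrowed from the scheduling lower bounds of Leonardi and Raz (1997).

Fewer than $2^{i+1}q\le T$ steps pass between the start of group $i$ and the end of the stream. By Lemma 3(ii), at most $(2eq\delta/r)^2\le q/2$ of its points are then missing. This holds for every group, so the final model order is at least $kq/2=\Omega(N)$. ∎
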